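# Lagged Instruments Need Not Identify Quantile Persistence in Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galvao, Hounyo and Lin (2026) estimate dynamic panel quantile models by GMM, with earlier lags as instruments, under a high-level global identification assumption. We show that instrument validity, relevance and the rank condition cannot replace this assumption, even in a bounded first-order autoregression without covariates. We construct a stationary process generated by any finite number of different real-analytic structural quantile functions. Under each, the whole history up to $t-2$ is a valid instrument at every quantile. The slopes at the lower and upper quartiles can be prescribed freely in $(0,1)$, provided they differ across structures, and all other assumptions of that paper hold at these quartiles. Hence, without global identification, no estimator of the difference between the two slopes has smaller worst-case absolute error than the constant zero. A second construction covers a narrower range of slopes, with structures that differ only on a small set of quantiles. Its ranks depend on just two consecutive innovations, and its nominal GMM variance is arbitrarily small. In contrast, a slope known to be constant across quantiles is identified up to sign unless the process is iid.

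## 1 Introduction

Quantile regression (Koenker and Bassett 1978) lets the effect of a regressor change with the rank of the disturbance. In an autoregression, it lets persistence differ between low and high ranks (Koenker and Xiao 2006). Koenker (2004) added individual fixed effects, and Galvao (2011) used the instrumental variables quantile regression (IVQR) model of Chernozhukov and Hansen (2005) to treat dynamic panels.

Galvao, Hounyo and Lin (2026), henceforth GHL, develop a smoothed GMM estimator for such panels under serial dependence. In their dynamic model the first lag is endogenous, and lags dated $t-2$ or earlier serve as instruments, subject to relevance and rank conditions. Their estimates suggest that inflation is much more persistent at the lower structural quartile than at the upper one.

Their theory also needs a global identification condition, Assumption (A5), which they note is difficult to establish. One might hope that the dynamic model supplies global identification by itself. It offers an infinite history of instruments and a continuum of quantile restrictions. Moreover, each outcome is the next period's regressor and an instrument thereafter, so these restrictions are tightly linked.

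Existing work does not settle this question. Chernozhukov and Hansen (2005, 2006) obtain global identification from conditions imposed throughout the parameter space, while Chen, Chernozhukov, Lee and Newey (2014) study local identification. Domínguez and Lobato (2004) show that finitely many instruments can lose identification that a conditional restriction possesses, a loss that further instruments repair. The partial identification results of Rosen (2012) and Khan and Tamer (2026) concern short panels. The large-panel theories of Arellano, Higgins and Weidner (2026) and Chiang and Wu (2026) exclude lagged dependent variables. We know of no earlier example in which a dynamic quantile model satisfies the rank condition and yet is not identified by all lags and all quantiles together.

This paper has three contributions. First, we construct such examples. One stationary process can admit any finite number of real-analytic structures. Their slopes at the two outer quartiles can be prescribed in $(0,1)$, subject only to being distinct across structures. At those quartiles, each structure satisfies every assumption of GHL except (A5).

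Second, for a narrower range of slopes, the failure persists when each innovation affects the rank in only two consecutive periods, the mechanism by which GHL motivate their instruments. The autocorrelation can then be substantial and the nominal asymptotic variance arbitrarily small.

Third, we compute the minimax absolute error for the difference between the quartile slopes when (A5) is dropped. At every sample size, it equals the worst-case error of ignoring the data.

The constructions borrow two ideas. Finitely many projections do not determine a planar measure, a classical fact in tomography (Lorentz 1949; Smith, Solmon and Wagner 1977). The parity device in our second construction is the standard "switching component" of that literature. Our first construction builds a finitely dependent process from signed weights on disjoint blocks, in the spirit of Shearer (1985), Aaronson, Gilat, Keane and de Valk (1989), and Holroyd and Liggett (2016). The main new step is to choose weights that preserve several continua of nonparallel quantile lines at every date.

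Section 2 presents the model, and Section 3 states the constructions. Section 4 gives the bounds for inference, Section 5 relates them to the inflation application, and Section 6 concludes. Proofs are in the Appendix. Throughout, $1\{\cdot\}$ is the indicator function and $\mathcal F_t=\sigma(y_s:s\le t)$.

## 2 Model and identification

### 2.1 Structures

We study the dynamic model of GHL without additional covariates. The panel consists of $n$ independent copies of a strictly stationary process $(y_t)$ with values in $[-1,1]$, each observed for $T$ periods. The individual effects are therefore equal, and the negative results hold even if this is known.

A *structure* is a pair of functions $(\alpha,\beta)$ on $(0,1)$ such that, for every $x\in[-1,1]$, the map $\tau\mapsto\alpha(\tau)+\beta(\tau)x$ is strictly increasing with values in $[-1,1]$. The process *admits* the structure if

$$
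y_t=\alpha(U_t)+\beta(U_t)y_{t-1},\qquad U_t\sim U(0,1),\qquad U_t\text{ is independent of }\mathcal F_{t-2}. \tag{1}
$$

This is the rank-invariant IVQR model with the entire history as instrument. The rank $U_t$ may depend on $y_{t-1}$. Equation (1) implies the sequential restriction of GHL at every quantile:

$$
P\{y_t\le\alpha(\tau)+\beta(\tau)y_{t-1}\mid\mathcal F_{t-2}\}=\tau . \tag{2}
$$

With a constant slope, these restrictions have considerable force, even without a relevance condition.

**Proposition 2.1 (Constant slopes).** *Let $(y_t)$ be bounded and strictly stationary. If $y_t-by_{t-1}$ and $y_t-b'y_{t-1}$ are each independent of $\mathcal F_{t-2}$, and $|b|\ne|b'|$, then $(y_t)$ is iid.*

### 2.2 Assumptions

Fix a structure, a quantile $\tau$ and an even integer $r\ge4$. As in the baseline specification of GHL, use the two lags $z_t=(y_{t-2},y_{t-3})'$ as instruments. Put $q_t=(y_{t-1},z_t')'$ and $u_t=y_t-\alpha(\tau)-\beta(\tau)y_{t-1}$. Write $f_u(\cdot\mid q_t)$ and $f_u$ for the conditional and marginal densities of $u_t$, and define

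$$
\gamma=\frac{E[f_u(0\mid q_t)y_{t-1}]}{f_u(0)},\qquad
\delta=\frac{E[f_u(0\mid q_t)z_t]}{f_u(0)},\qquad
\psi_t=(z_t-\delta)(1\{u_t\le0\}-\tau).
$$

We call the structure *regular at $\tau$* if the following conditions hold.

**(R1)** The process is $\beta$-mixing with geometrically decaying coefficients.

**(R2)** We have $f_u(0)>0$. The density $f_u(\cdot\mid q)$ and its first $r$ derivatives are continuous on $\mathbb R$ and bounded uniformly in $q$. For some $C$, all $a,b,a',b'$, all $l\ge1$ and all $s,s'>0$,

$$
P(|y_1-a-by_0|\le s,\ |y_{1+l}-a'-b'y_l|\le s')\le Css'.
$$

**(R3)** The Jacobian $D=E[f_u(0\mid q_t)z_t(y_{t-1}-\gamma)]$ is nonzero.

**(R4)** The long-run variance $\Omega$ of $\psi_t$ is positive definite. For every bounded, compactly supported kernel $\mathcal K$, the sum $\sum_{l\in\mathbb Z}\|\operatorname{Cov}(\omega_0,\kappa_l)\|$ is bounded uniformly in $h>0$, where

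$$
\omega_t=\int_{-\infty}^{-u_t/h}\mathcal K(v)\,dv-\tau,\qquad \kappa_t=(z_t-\delta)h^{-1}\mathcal K(-u_t/h).
$$

Together with boundedness, these conditions imply Assumptions (A1), (A2), (A4), (A6) and (A10) of GHL, and the rank condition in (A7). Assumption (A3) holds with both parameter sets equal to $[-2,2]$. Apart from (A5), their remaining requirements concern the user's choice of weighting matrix, kernel and bandwidth. The efficient variance in their Theorem 4.1 is $\Sigma_\beta=(D'\Omega^{-1}D)^{-1}$.

## 3 Observationally equivalent structures

### 3.1 Analytic structures over the whole quantile range

Call a density $f$ *admissible* if it vanishes outside $[-1,1]$ and, on that interval, equals $(1-y^2)^{r+1}$ times a strictly positive polynomial. Let $X$ and $Y$ be independent with density $f$. Take nonzero polynomials $b_1,\dots,b_J$ with

$$
b_j(-1)=b_j(1)=0,\qquad \max_{|a|\le1}|b_j'(a)|<1. \tag{3}
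$$

For each $x\in[-1,1]$, the map $a\mapsto a+b_j(a)x$ is an increasing bijection of $[-1,1]$. Define

$$
H_j(a)=P\{Y\le a+b_j(a)X\},\qquad \alpha_j=H_j^{-1},\qquad \beta_j=b_j\circ\alpha_j. \tag{4}
$$

The function $H_j$ is a polynomial with positive derivative on $(-1,1)$. Hence $(\alpha_j,\beta_j)$ is a real-analytic structure.

An iid process admits all these structures, but its lags are irrelevant. The first theorem makes the lags relevant without eliminating any of the structures.

**Theorem 3.1 (Prescribed structures).** *Let $f$ be admissible, and let $b_1,\dots,b_J$ be nonzero polynomials satisfying (3). There is a strictly stationary, 3-dependent process with marginal density $f$ and positive first-order autocorrelation such that:*

1. *The process admits every structure $(\alpha_j,\beta_j)$ in (4).*
2. *Structure $j$ is regular at each $\tau$ for which $\beta_j(\tau)\ne0$ and $\beta_j(\tau)\ne\beta_l(\tau)$ for all $l\ne j$.*
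3. *A line $a+bx$ with $|a|+|b|\le1$ and $b\ne0$ satisfies restriction (2) at $\tau$ if and only if $(a,b)=(\alpha_j(\tau),\beta_j(\tau))$ for some $j$.*

**Remark 3.1.** Take $f$ even, $b_1(a)=(1-a^2)(2-a)/7$ and $b_2(a)=b_1(-a)$. Then $H_2(a)=1-H_1(-a)$, so $\beta_2(\tau)=\beta_1(1-\tau)$. Equal slopes at $\tau$ force equal intercepts, and $b_1(a)=b_2(a)$ in $(-1,1)$ only at $a=0$. Thus, at every $\tau\ne1/2$, both structures are regular and they give opposite signs to $\beta(\tau)-\beta(1-\tau)$.

Every structure has $|\beta(\tau)|\le1$. The next result therefore covers the whole interior of the range of positive persistence.

**Corollary 3.1 (Arbitrary quartile slopes).** *Let $(\beta_j^L,\beta_j^U)\in(0,1)^2$, $j=1,\dots,J$, have distinct first coordinates and distinct second coordinates. There is a process as in Theorem 3.1 whose $J$ structures are regular at $1/4$ and $3/4$ and satisfy*

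$$
\beta_j(1/4)=\beta_j^L,\qquad \beta_j(3/4)=\beta_j^U .
$$

### 3.2 Moving-average ranks and small nominal variances

The serial dependence in Theorem 3.1 does not change with $(n,T)$, but it may be weak. That theorem also does not assert that the ranks have a moving-average form. The second construction addresses both points.

**Theorem 3.2 (Moving-average ranks).** *Fix $\rho\in(0,1)$, quantiles $0<\tau_1<\dots<\tau_K<1$ and $J\ge2$. For each $k$, let $\beta_{1k},\dots,\beta_{Jk}$ be distinct numbers, and let $R_k$ be the length of the shortest interval containing them and $\rho$. Suppose that*

$$
R_1+\dots+R_K<1-\rho. \tag{5}
$$

*For every $\lambda>0$, there is a strictly stationary process admitting $J$ structures such that:*

1. *Structure $j$ is regular at every $\tau_k$, and $\beta_j(\tau_k)=\beta_{jk}$.*
2. *Its ranks have the form $U_t^j=g_j(\varepsilon_t^j,\varepsilon_{t-1}^j)$, where $(\varepsilon_t^j)$ is iid and $y_t$ is a function of $(\varepsilon_s^j)_{s\le t}$.*
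3. *The first-order autocorrelation is within $\lambda$ of $\rho$.*
4. *For every $j$ and $k$, the variance $\Sigma_\beta$ at $(\alpha_j(\tau_k),\beta_{jk})$ is less than $\lambda$.*
5. *Each $\beta_j$ equals $\rho$ outside a set of quantiles of measure less than $\lambda$.*

Here the slope functions are step functions that vanish at the highest ranks. The constants in (R1), (R2) and (R4) depend on $\lambda$, but not on $(n,T)$.

## 4 Limits to inference

Let $\mathcal M$ consist of all pairs of a process and an admitted structure such that the first-order autocorrelation is positive and the structure is regular at $1/4$ and $3/4$. Measure asymmetry by

$$
\Delta=\beta(1/4)-\beta(3/4).
$$

**Theorem 4.1 (Exact minimax error).**

1. *For all $n$ and $T$,*
$$
\inf_{\widehat\Delta}\ \sup_{\mathcal M}E|\widehat\Delta-\Delta|=1,
$$
*and the infimum is attained by $\widehat\Delta\equiv0$.*
2. *For each $\eta>0$, some member of $\mathcal M$ with $\Delta>1-\eta$ has the following property. For all $n$ and $T$, the power of any test of $\Delta=0$ against this member is at most the test's size over $\mathcal M$.*
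3. *For each $J$, there are $J$ members of $\mathcal M$ sharing one process such that, for any intervals $C_{nT}$ whose lengths tend to zero in probability under that process,*
$$
\limsup_{n,T\to\infty}\ \min_{j\le J}P\{\beta_j(1/4)\in C_{nT}\}\le1/J.
$$

These statements apply to all procedures. Adding lags, transforming instruments, combining quantiles or correcting bias cannot improve them.

## 5 The inflation application

With their first two instrument sets, GHL report lower and upper quartile slopes of $(0.426,0.112)$ and $(0.829,0.121)$. By Corollary 3.1, one process admits structures with all five of the following pairs, each regular at both quartiles.

| Structure | $\beta(1/4)$ | $\beta(3/4)$ |
|---|---|---|
| Baseline estimate | 0.426 | 0.112 |
| Baseline reversed | 0.112 | 0.426 |
| Equal slopes | 0.300 | 0.300 |
| Estimate with one more lag | 0.829 | 0.121 |
| That estimate reversed | 0.121 | 0.829 |

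Theorem 3.2 applies to the first three rows with $\rho=0.3$, because $0.314+0.314<0.7$. These rows can therefore coexist with moving-average ranks, autocorrelation near $0.3$ and arbitrarily small nominal variances.

The examples omit the application's two other regressors, and they do not show that (A5) fails for the OECD data. Nor do they contradict a theorem of GHL. They show that validity, relevance and rank alone do not determine even the direction of the asymmetry.

## 6 Concluding remarks

The consistency theorem of GHL cannot be freed from its global identification assumption by using more of the dynamic model. Since (A5) concerns the observable law, it can be examined with data. Confidence sets obtained by test inversion, as in Chernozhukov and Hansen (2008), can reveal separated solutions that a Wald interval conceals.

We have not combined the strongest features of the two constructions. It remains open whether regular analytic structures that differ at almost every quantile can be equivalent when all of them have moving-average ranks.

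## Appendix A: Proofs

### A.1 Proof of Proposition 2.1

We show by induction that $E[y_t^k\mid\mathcal F_{t-1}]$ is a constant $\mu_k$. Suppose this holds for all orders below $k$. For $0<l<k$, iterated expectations give $E[y_t^ly_{t-1}^{k-l}\mid\mathcal F_{t-2}]=\mu_l\mu_{k-l}$. Expanding $(y_t-by_{t-1})^k$ then shows that

$$
E[y_t^k\mid\mathcal F_{t-2}]+(-b)^kE[y_{t-1}^k\mid\mathcal F_{t-2}]
$$

is constant. The same holds with $b'$. Since $(-b)^k\ne(-b')^k$, subtraction completes the induction. A bounded law is determined by its moments, so $y_t$ is independent of $\mathcal F_{t-1}$. ∎

### A.2 Auxiliary lemmas

The first two lemmas use the setting of Theorem 3.1. We identify $f$ with its polynomial expression on $[-1,1]$ and put

$$
d=\deg f+1,\qquad m=2d+1,\qquad Q(a,b)=\prod_{j=1}^J\{b-b_j(a)\}.
$$

For a polynomial $L(x,y)$, define

$$
(\mathcal RL)(a,b)=E[L(X,Y)1\{Y\le a+bX\}],\qquad |a|+|b|\le1.
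$$

Since $a+bX\in[-1,1]$, this is a polynomial in $(a,b)$. If $p$ and $k$ are polynomials and $Ep(X)=0$, Taylor's formula for $y\mapsto\int_{-1}^ykf$ gives the finite sum

$$
\mathcal R[p(x)k(y)](a,b)=\sum_{l\ge1}\frac{E[p(X)X^l]}{l!}\,b^l\,(kf)^{(l-1)}(a). \tag{A.1}
$$

Taking $k=1$ yields

$$
E[p(X)X^l]=0\ \text{ for }0\le l\le d\quad\Longrightarrow\quad\mathcal R[p(x)]=0. \tag{A.2}
$$

Call a polynomial $N(x,y)$ *null* if $EN(X,y)=0$ for all $y$, and $E[N(x,Y)Y^l]=0$ for all $x$ and $0\le l\le d$.

**Lemma A.1.**

1. *For every polynomial $P(a,b)$, there is a null $N$ with $\mathcal RN=b^mP$.*
2. *Let $p$ be a polynomial with $Ep(X)=0$, and let $c_0,\dots,c_d$ be real. There is a polynomial $L$ such that $Q$ divides $\mathcal RL$, $EL(X,y)=0$, and $E[L(x,Y)Y^l]=c_lp(x)$ for $0\le l\le d$.*

*Proof.* For part 1, it suffices to obtain each monomial $a^ib^s$ with $s\ge m$. Choose a polynomial $A$ with $A^{(s-1)}(y)=y^i$. Let $k_0$ be the quotient on dividing $A$ by $f$. Let $k$ be $k_0$ minus its $L^2(f)$ projection on the polynomials of degree at most $d$.

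Then $E[k(Y)Y^l]=0$ for $l\le d$. Also, $kf-A$ has degree at most $2d-1<s-1$, so $(kf)^{(s-1)}(a)=a^i$. The moment matrices of $X$ are positive definite. We can therefore choose a polynomial $p$ with

$$
E[p(X)X^l]=s!\,1\{l=s\},\qquad 0\le l\le\max\{s,\deg(kf)+1\}.
$$

The polynomial $p(x)k(y)$ is null, and its image under $\mathcal R$ is $a^ib^s$ by (A.1).

For part 2, put $Q_0(a)=Q(a,0)$, a nonzero polynomial. The moment matrices of the weight $Q_0^{2m}f$ are positive definite. Hence there is a polynomial $k$, divisible by $Q_0^{2m}$, with $E[k(Y)Y^l]=c_l$ for $l\le d$.

In (A.1), the terms with $l<m$ are now divisible by $Q_0^m$, and the others are divisible by $b^m$. Since $b$ divides $Q-Q_0$, the polynomial $Q_0^m$ is congruent modulo $Q$ to a multiple of $b^m$. Consequently,

$$
\mathcal R[p(x)k(y)]=QP_1+b^mP_2
$$

for some polynomials $P_1,P_2$. By part 1, choose a null $N$ with $\mathcal RN=b^mP_2$, and set $L=p(x)k(y)-N$. ∎

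**Lemma A.2.** *For $l=2,3,4$, let $w_l$ be a polynomial in $l$ variables with $|w_l|\le1/28$ on $[-1,1]^l$. Suppose that it integrates to zero against $f$ in its first variable, and also in its last variable. Define*

$$
Z_{s,t}=\sum_{\mathcal C}\ \prod_{B\in\mathcal C}w_{|B|}(y_B),
$$

*where $\mathcal C$ ranges over all collections, including the empty one, of disjoint blocks of two, three or four consecutive integers in $[s,t]$. Then $Z_{s,t}\prod_{i=s}^tf(y_i)$ are the finite-dimensional densities of a strictly stationary, 3-dependent process. Moreover,*

$$
1/2\le Z_{s,t}/Z_{s,t-1}\le3/2. \tag{A.3}
$$

*Proof.* We have $Z_{s,s-1}=Z_{s,s}=1$. Sorting collections by the block containing $t$ gives

$$
Z_{s,t}=Z_{s,t-1}+\sum_{l=2}^4Z_{s,t-l}\,w_l(y_{t-l+1},\dots,y_t),
$$

where blocks that do not fit are omitted. If (A.3) holds at earlier dates, the last sum has absolute value at most $(2+4+8)Z_{s,t-1}/28$. This proves (A.3), and hence positivity, by induction.

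Integrating out $y_s$ or $y_t$ removes exactly the collections that cover that date. The functions are thus consistent probability densities, and they are invariant under shifts. Kolmogorov's extension theorem gives the process.

Finally, integrate out three consecutive dates. A block of length at most four that meets these dates has an endpoint among them, so every collection containing such a block contributes zero. The remaining sum factors into a left and a right part. This proves 3-dependence. ∎

The last lemma applies to both constructions. Write $I_t=1\{u_t\le0\}-\tau$.

**Lemma A.3.** *Let $(\mathcal G_t)$ be the natural filtration of a stationary process, with $\mathcal F_t\subseteq\mathcal G_t$ and $E[I_t\mid\mathcal G_{t-2}]=0$. Then $\Omega$ exists and $\|\Omega\|\le24$. If $v'\Omega v=0$, then almost surely*

$$
v'\psi_t=\phi_{t-1}-\phi_t,\qquad \phi_t=v'(z_{t+1}-\delta)E[I_{t+1}\mid\mathcal G_t]. \tag{A.4}
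$$

*Proof.* Since $E[\psi_t\mid\mathcal G_{t-2}]=0$, the autocovariances vanish beyond lag one. Both $z_t$ and $\delta$ lie in $[-1,1]^2$, so $\|\psi_t\|^2\le8$. This proves the first claims. The variables $M_t=v'\psi_t-\phi_{t-1}+\phi_t$ are stationary martingale differences. As $\phi_t$ is bounded, $v'\Omega v=EM_t^2$, which gives (A.4). ∎

### A.3 Proof of Theorem 3.1

**Step 1: The weights.** Let $\mu$ and $\sigma^2$ be the mean and variance of $f$. Apply part 2 of Lemma A.1 with $p(x)=x-\mu$ and $c_l=1\{l=1\}$, and call the result $L_0$. It has mean zero in each variable, and $E[XYL_0(X,Y)]=\sigma^2$. Expansion in orthogonal polynomials gives a finite sum

$$
L_0(v,x)=\sum_{i\ge1}\chi_i(v)p_i(x),\qquad E\chi_i(X)=Ep_i(X)=0.
$$

For each $p_i$, apply the same part of the lemma with $c_l=EY^l$, and call the result $L_i$. By part 1, choose a null $N$ with $\mathcal RN=b^mQ$. Define

$$
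\begin{aligned}
w_2(x,y)&=\epsilon L_0(x,y),\\
w_3(v,x,y)&=\epsilon\sum_{i\ge1}\chi_i(v)\{L_i(x,y)-p_i(x)\},\\
w_4(v',v,x,y)&=\epsilon(v'-\mu)N(x,y).
\end{aligned}
$$

Each weight has mean zero in its first and last variables. Moreover, $w_3$ and $w_4$ are orthogonal in their last variable to all polynomials of degree at most $d$. Fix $\epsilon>0$ small enough for Lemma A.2. The resulting process has marginal density $f$ and first autocovariance $\epsilon\sigma^2>0$.

**Step 2: All lags are valid.** Write $x=y_{t-1}$ and $y=y_t$. Sort the collections by the block, if any, that contains both $t-2$ and $t-1$. Omitting blocks that do not fit, we obtain

$$
\begin{aligned}
Z_{s,t}={}&Z_{s,t-2}\{1+w_2(x,y)\}\\
&+Z_{s,t-3}\{w_2(y_{t-2},x)+w_3(y_{t-2},x,y)\}\\
&+Z_{s,t-4}\{w_3(y_{t-3},y_{t-2},x)+w_4(y_{t-3},y_{t-2},x,y)\}\\
&+Z_{s,t-5}\,w_4(y_{t-4},y_{t-3},y_{t-2},x).
\end{aligned} \tag{A.5}
$$

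Apply $\mathcal R$ in the variables $(x,y)$. The braces in the second line equal $\epsilon\sum_i\chi_i(y_{t-2})L_i(x,y)$. The terms $w_3$ and $w_4$ whose last argument is $x$ contribute zero by (A.2). Hence, for $|a|+|b|\le1$ and $s\le t-3$,

$$
\begin{aligned}
P(y_t\le a+by_{t-1}\mid y_s,\dots,y_{t-2})
={}&P(Y\le a+bX)+\epsilon\,\mathcal RL_0\\
&+\epsilon\frac{Z_{s,t-3}}{Z_{s,t-2}}\sum_{i\ge1}\chi_i(y_{t-2})\,\mathcal RL_i\\
&+\epsilon\frac{Z_{s,t-4}}{Z_{s,t-2}}(y_{t-3}-\mu)\,b^mQ .
\end{aligned} \tag{A.6}
$$

Every term after the first is divisible by $Q$. By (3), $|a|+|b_j(a)|\le1$, with strict inequality when $|a|<1$. At $b=b_j(a)$, expression (A.6) therefore equals $H_j(a)$ for every $s$.

Let $A_t$ be the unique solution in $[-1,1]$ of $y_t=A_t+b_j(A_t)y_{t-1}$. Then $A_t\le a$ if and only if $y_t\le a+b_j(a)y_{t-1}$. Thus $A_t$ has distribution function $H_j$ and is independent of $\mathcal F_{t-2}$. Setting $U_t=H_j(A_t)$ proves part 1.

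**Step 3: The solutions and their Jacobians.** Take $s=t-3$ in (A.6), multiply by $y_{t-3}-\mu$, and integrate against the density $Z_{t-3,t-2}f(y_{t-3})f(y_{t-2})$. Only the last term survives, so

$$
\Gamma(a,b):=\operatorname{Cov}(y_{t-3},1\{y_t\le a+by_{t-1}\})=\epsilon\sigma^2b^mQ(a,b).
$$

Restriction (2) forces $\Gamma(a,b)=0$. If $b\ne0$, then $b=b_j(a)$ for some $j$, and Step 2 gives $H_j(a)=\tau$. This proves part 3.

Now let $(a,b)=(\alpha_j(\tau),\beta_j(\tau))$ satisfy the conditions of part 2. We have $b_l(a)\ne b$ for $l\ne j$, since otherwise $H_l(a)=\tau$ and $\beta_l(\tau)=b$. The joint density is positive on the open square, so $f_u(0)>0$. By the definition of $\gamma$, centering $z_t$ does not change $D$. The second coordinate of $D$ is consequently

$$
\partial_b\Gamma-\gamma\,\partial_a\Gamma=\epsilon\sigma^2b^m\{1+\gamma b_j'(a)\}\prod_{l\ne j}\{b-b_l(a)\}.
$$

It is nonzero because $|\gamma|\le1$ and $|b_j'(a)|<1$. This proves (R3).

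**Step 4: The remaining conditions.** Finite dependence gives (R1). The conditional density of $y_t$ given $q_t$ is $f(y_t)Z_{t-3,t}/Z_{t-3,t-1}$. Here $f\in C^r(\mathbb R)$, $Z_{t-3,t}$ is a polynomial, and the denominator is bounded away from zero. By (A.3), the conditional density of $y_t$ given any finite past is at most $\tfrac32\max f$. These facts give (R2).

In (R4), $\omega_t$ and $E\|\kappa_t\|$ are bounded uniformly in $h$, and only a fixed number of the covariances can be nonzero. It remains to show that $\Omega$ is positive definite.

Suppose $v'\Omega v=0$. By (A.4), $\sum_{t=1}^Tv'\psi_t$ is almost surely bounded by a constant independent of $T$. The finite-dimensional densities are positive on the open cube. The bound therefore holds at every path in that cube at which the sum is continuous.

Along a constant path $y_t=c$ with $c\ne a+bc$, the sum is

$$
T\{(v_1+v_2)c-v'\delta\}(1\{c\le a+bc\}-\tau).
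$$

As $c$ varies, boundedness forces $v_1+v_2=0$ and $v'\delta=0$. Along the path $y_t=(-1)^tc$ with $|a|+|b|<c<1$, each pair of dates then contributes $-2cv_1$. Hence $v=0$. ∎

### A.4 Proof of Corollary 3.1

Choose $c<1$ so close to one that

$$
c(2-\beta_j^L-\beta_j^U)>|\beta_j^L-\beta_j^U|\qquad\text{for all }j.
$$

First let $X$ and $Y$ be independent, each with mass $2/5$ at $-c$ and $3/5$ at $c$. For $b\in(0,1)$, the variable $Y-bX$ takes the ordered values

$$
-c(1+b),\quad -c(1-b),\quad c(1-b),\quad c(1+b),
$$

with cumulative probabilities $0.24$, $0.40$, $0.76$ and $1$. Its lower and upper quartiles are therefore uniquely $-c(1-b)$ and $c(1-b)$.

Let $a_j^L$ be the lower quartile of $Y-\beta_j^LX$, and let $a_j^U$ be the upper quartile of $Y-\beta_j^UX$. The four points

$$
(-1,0),\quad(a_j^L,\beta_j^L),\quad(a_j^U,\beta_j^U),\quad(1,0) \tag{A.7}
$$

have increasing first coordinates, and the segments joining them have slopes strictly between $-1$ and $1$.

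By the Weierstrass theorem, admissible densities approximate the two-point law weakly. Unique quantiles converge under weak convergence. Hence the strict inequalities persist when the quartiles are computed from a suitable admissible $f$, which we now fix.

The Bernstein polynomials of the piecewise linear interpolant of (A.7) converge uniformly to it. They retain its endpoint values and do not increase its Lipschitz constant. Take one of high degree and add a small cubic to restore exact interpolation. The resulting $b_j$ satisfies (3), with $H_j(a_j^L)=1/4$ and $H_j(a_j^U)=3/4$. Theorem 3.1 completes the proof. ∎

### A.5 Proof of Theorem 3.2

The process follows an AR(1) recursion except during rare two-period episodes. We choose three small parameters in the order $\eta,p,\nu$, with $\nu\le1$.

**Step 1: The process.** Put $\theta_{jk}=\beta_{jk}-\rho$, so that $|\theta_{jk}|<1$. For fixed $k$, the numbers $\theta_{jk}(x-1)$, with $j\le J$ and $|x|\le1$, fill an interval of length $2R_k$. By (5), we can choose constants $c_k$ and disjoint, nondegenerate compact intervals

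$$
G_0<W_1<G_1<\dots<W_K<G_K\quad\text{in }(\rho-1,1-\rho)
$$

such that every $c_k+\theta_{jk}(x-1)$ lies in the interior of $W_k$.

For small $p$, the equations

$$
(1-p)^2(\pi_0+\dots+\pi_{k-1})+(k-1+2^{-J})\frac{p(1-p)}K=\tau_k,\qquad k\le K, \tag{A.8}
$$

determine a probability vector $(\pi_0,\dots,\pi_K)$. Its entries have positive limits as $p\to0$. Draw the following variables independently of one another and over time:

- $\xi_t$ is Bernoulli with mean $p$, and $k_t$ is uniform on $\{1,\dots,K\}$.
- $e_t$ follows a mixture, with weights $\pi_k$, of fixed $C^\infty$ densities supported on the $G_k$.
- $V_t$ and $V_t'$ have an even $C^\infty$ density that is positive exactly on $(-1,1)$.
- $s_{1t},\dots,s_{J-1,t}$ are fair signs.

Let $\zeta_t=-1$ if $e_t\in G_0$, and $\zeta_t=1$ otherwise. Define the last sign $s_{Jt}$ by

$$
\prod_{l=1}^Js_{lt}=\zeta_{t-1}. \tag{A.9}
$$

With $x_0=1-(J+1)\eta$, put

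$$
X_t=x_0+\eta\Big(\sum_ls_{lt}+\nu V_t\Big),\qquad
S_t=c_{k_t}+\eta\Big(\sum_ls_{lt}\theta_{lk_t}+\nu V_t'\Big),
$$

and set

$$
y_t=\begin{cases}
X_t,&\xi_t=1,\\
\rho y_{t-1}+S_{t-1},&\xi_t=0,\ \xi_{t-1}=1,\\
\rho y_{t-1}+e_t,&\xi_t=\xi_{t-1}=0.
\end{cases} \tag{A.10}
$$

Starting the recursion at the most recent date with $\xi=1$ defines a strictly stationary process.

**Step 2: The structures.** Fix $j$, and let

$$
\varepsilon_t^j=\big(\xi_t,k_t,e_t,V_t,V_t',(s_{lt})_{l\ne j}\big).
$$

For either value of $\zeta_{t-1}$, any $J-1$ of the signs in (A.9) are independent and fair. Hence $(\varepsilon_t^j)$ is iid. The omitted sign is a function of $(\varepsilon_t^j,\varepsilon_{t-1}^j)$, so $y_t$ is a function of $(\varepsilon_s^j)_{s\le t}$.

We write (A.10) as $y_t=A_t+B_ty_{t-1}$. In the first case take $(A_t,B_t)=(X_t,0)$, and in the third take $(e_t,\rho)$. In the second case $y_{t-1}=X_{t-1}$. With $k=k_{t-1}$, we may therefore take $B_t=\beta_{jk}$ and

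$$
A_t=c_k-\theta_{jk}x_0+\eta\sum_{l\ne j}s_{l,t-1}(\theta_{lk}-\theta_{jk})+\eta\nu(V_{t-1}'-\theta_{jk}V_{t-1}). \tag{A.11}
$$

The sign $s_{j,t-1}$ has cancelled. In all three cases, $A_t$ is thus a function of $(\varepsilon_t^j,\varepsilon_{t-1}^j)$ and is independent of $\mathcal F_{t-2}$.

Consider the lines $x\mapsto A_t+B_tx$ on $[-1,1]$. Those of the third kind lie in the strips $\rho x+G_k$. For small $\eta$, uniformly in $\nu\le1$, those of the second kind lie in the strips $\rho x+W_k$. Those of the first kind are horizontal, with heights in $[1-2(J+1)\eta,1]$, and lie above all these strips for small $\eta$.

Lines within a group are parallel, different groups are separated, and all lines take values in $[-1,1]$. Hence $B_t=b(A_t)$ for a function $b$ such that $a\mapsto a+b(a)x$ is strictly increasing on the support of $A_t$, for every $|x|\le1$.

The distribution function $H$ of $A_t$ is continuous. Let $\alpha_j$ be its quantile function, and put $\beta_j=b\circ\alpha_j$ and $U_t^j=H(A_t)$. This gives an admitted structure satisfying part 2. Since $P(B_t\ne\rho)\le2p$, part 5 holds for small $p$.

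**Step 3: The prescribed quantiles.** Fix $k$. The sum over signs in (A.11) has a unique minimizer, because the $\theta_{lk}$ are distinct. Let $\mathcal E$ be the event that $\xi_t=0$, $\xi_{t-1}=1$, $k_{t-1}=k$, and the signs equal this minimizer. Then

$$
P(\mathcal E)=2^{1-J}p(1-p)/K.
$$

For small $\nu$, the lines arising on $\mathcal E$ lie a positive distance below all other lines of their group. The variable $V'-\theta_{jk}V$ is symmetric and has positive density at zero. By (A.8), the line of rank $\tau_k$ is therefore the line on $\mathcal E$ at which this variable is zero. In particular, $\beta_j(\tau_k)=\beta_{jk}$.

At this quantile, $u_t$ is bounded away from zero outside $\mathcal E$. On $\mathcal E$, equation (A.9) gives

$$
u_t=\eta\nu(V_{t-1}'-\theta_{jk}V_{t-1}),\qquad
y_{t-1}=\text{constant}\pm\eta\zeta_{t-2}+\eta\nu V_{t-1}, \tag{A.12}
$$

with a nonrandom sign. It follows that $f_u(0)=C_{jk}/\nu$, where $C_{jk}>0$ does not depend on $\nu$.

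**Step 4: Smoothness and dependence.** Condition on the entire sequence $\xi$. In the three cases of (A.10), $y_t$ contains the additive noise $\eta\nu V_t$, $\eta\nu V_{t-1}'$ or $e_t$, respectively. This noise is independent of the rest of $y_t$ and $\mathcal F_{t-1}$, taken jointly. The conditional density of $y_t$ given $(\xi,\mathcal F_{t-1})$ is thus a mixture of translates of three fixed, compactly supported $C^\infty$ densities. Together with Step 3, this proves (R2). It also shows that $E[\|\kappa_t\|\mid\xi]$ is bounded uniformly in $h$.

Replace $(\varepsilon_s^j)_{s\le0}$ by an independent copy, and call the resulting process $y^*$. It has the same law as $y$ and is independent of $\mathcal F_0$. It agrees with $y$ from date $l$ onward unless $\xi_2=\dots=\xi_l=0$. The mixing coefficient at lag $l$ is therefore at most $(1-p)^{l-1}$, proving (R1).

The variables $\omega_t$ and $\kappa_t$ are functions of $(y_{t-3},\dots,y_t)$. Apply the same coupling to the later of $\omega_0$ and $\kappa_l$. The exceptional event is determined by the $\xi$'s that the two processes share. Since $\omega_t$ and $E[\|\kappa_t\|\mid\xi]$ are bounded, we obtain

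$$
\|\operatorname{Cov}(\omega_0,\kappa_l)\|\le C(1-p)^{|l|-4}
$$

uniformly in $h$. This gives the summability in (R4).

Suppose that $v'\Omega v=0$ with $v\ne0$, and apply Lemma A.3 with $\mathcal G_t=\sigma(y_s,\xi_s:s\le t)$. The horizontal lines of the first kind have ranks above $\tau_k$. On $\{\xi_t=0\}$, therefore, $I_{t+1}$ depends only on $(\xi_{t+1},e_{t+1})$, and $E[I_{t+1}\mid\mathcal G_t]$ is constant. By (A.4), $v'(z_t-\delta)I_t$ agrees on that event with a $\mathcal G_{t-1}$-measurable variable.

However, $v'(z_t-\delta)\ne0$ almost surely, because $z_t$ has a density. On $\mathcal E$,

$$
I_t=1\{V_{t-1}'\le\theta_{jk}V_{t-1}\}-\tau_k.
$$

The variable $V_{t-1}'$ is independent of $(\mathcal G_{t-1},\mathcal E,V_{t-1})$, so both values of $I_t$ have positive conditional probability. This contradiction proves (R4).

**Step 5: Instrument strength.** The innovation $e_t$ enters $y_t$ only in the third case of (A.10). Hence

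$$
\chi:=\operatorname{Cov}(y_t,\zeta_t)=(1-p)^2\operatorname{Cov}(e_t,\zeta_t)>0.
$$

This number does not depend on $\nu$ and has a positive limit as $p\to0$. Also, $\operatorname{Var}(y_t)\ge\chi^2$. The bounded variable $y_t-\rho y_{t-1}-e_t$ vanishes with probability at least $1-2p$, and $e_t$ is independent of $y_{t-1}$. The first autocorrelation is therefore $\rho+O(p)$, uniformly in $\nu$. Part 3 follows for small $p$.

Finally, $(\mathcal E,V_{t-1},V_{t-1}')$ is independent of $(y_{t-2},\zeta_{t-2})$. Centering the instrument and using (A.12), the first coordinate of $D$ is

$$
\left.\frac{d}{da}E\big[(y_{t-2}-Ey_t)(y_{t-1}-\gamma)1\{u_t\le a\}\big]\right|_{a=0}
=\pm\eta\chi f_u(0)=\pm\frac{\eta\chi C_{jk}}{\nu}.
$$

This proves (R3) and completes part 1. By Lemma A.3, $\Sigma_\beta\le24/\|D\|^2$, which tends to zero as $\nu\to0$. There are finitely many pairs $(j,k)$, so one choice of $\nu$ gives part 4. ∎

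### A.6 Proof of Theorem 4.1

For any structure, both $\alpha+\beta$ and $\alpha-\beta$ are increasing with values in $[-1,1]$. The number $2\Delta$ is a difference of their increments between the quartiles, and each increment lies in $[0,2]$. Thus $|\Delta|\le1$, and $\widehat\Delta\equiv0$ has risk at most one.

For $s\in(0,1/2)$, apply Corollary 3.1 to the pairs $(1-s,s)$, $(s,1-s)$ and $(1/2,1/2)$. This gives three members of $\mathcal M$ with the same observable law and with $\Delta=1-2s$, $-(1-2s)$ and $0$. By the triangle inequality, any estimator has risk at least $1-2s$ at one of the first two. Letting $s\to0$ proves part 1. Any test has the same rejection probability at the first and third members, which proves part 2.

For part 3, apply Corollary 3.1 to any $J$ pairs satisfying its hypotheses. Let $g>0$ be the smallest gap between their first coordinates. An interval shorter than $g$ contains at most one of them, so

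$$
\min_jP\{\beta_j(1/4)\in C_{nT}\}\le1/J+P\{\operatorname{length}(C_{nT})\ge g\}.
$$

The last term tends to zero. ∎
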